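# Bayes Inconsistency of Soft-Margin Multi-Class SVMs That Maximize Class-Pair Geometric Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how close the soft-margin multi-objective multi-class SVM (MMSVM) and its convex approximation, the reciprocal-geometric-margin-norm SVM (RGMNSVM), can come to the Bayes error. We take the large-sample limit on finite input sets, with a fixed kernel that realizes all score functions and with regularization that is negligible relative to the sample size. In this setting, the Weston–Watkins SVM with the squared hinge loss attains the Bayes error. We show that its extensions by geometric margins do not. First, there is a three-class distribution on which every Pareto optimal solution of MMSVM stays away from the Bayes error. Second, fix $p\ge1$ and minimize the $\ell_p$-norm of the reciprocal margins exactly. For $c$ classes, the worst-case ratio of the limiting error to the Bayes error is then $c^{\max\{1,2/p\}}$, up to logarithmic factors. Third, for each fixed $p>1$ and all large $c$, there is a distribution with Bayes error at most $c^{-\kappa}$ on which the limiting error of RGMNSVM is at least $1-c^{-\kappa}$, where $\kappa>0$ depends on $p$. For $p=2$, the ratio of RGMNSVM is at most $1+\sqrt{c+2}$. Hence, in the worst case, the exact solution is worse than its approximation.

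**Keywords:** Support vector machine, Multi-class classification, Geometric margin maximization, Bayes consistency

## 1 Introduction

The binary support vector machine (SVM) has both a geometric and a statistical justification. It maximizes the margin of a hyperplane (Cortes and Vapnik (1995)), and with a rich kernel and suitable regularization its error converges to the Bayes error. The latter property is called consistency. This paper asks whether the two justifications remain compatible when there are more than two classes.

Tatsumi and Tanino (2014) treat the geometric margins of all class pairs as separate objectives. Their model is the multi-objective multi-class SVM (MMSVM). Kusunoki and Tatsumi (2018, 2023) study a soft-margin version. In the later paper, they aggregate the reciprocal margins by the $\ell_p$-norm and approximate the resulting problem by a convex one, called RGMNSVM. They also prove a generalization bound and an approximation ratio. RGMNSVM extends the SVM of Weston and Watkins (1999) with the squared hinge loss, which they call ATSVM, and they expect it to generalize at least as well. They leave the choice of other scalarizations for future work.

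The consistency of conventional multi-class SVMs is well understood (Lee et al (2004); Zhang (2004); Tewari and Bartlett (2007); Liu (2007); Doğan et al (2016)). The loss of ATSVM is consistent (Zhang (2004); Wang and Scott (2023)). Several hinge losses are not, but their failure can be mild. For example, the loss of Crammer and Singer (2002) fails only where no label has probability above $1/2$, so it at most doubles the Bayes error. Closest to our subject, Menon et al (2021) study logistic losses with label-dependent margins fixed in advance, and show that some of them are inconsistent for the balanced error.

These analyses treat one input at a time, and they do not apply to MMSVM. Its loss contains one scale for each class pair, and the scales are learned from the whole sample. A counterexample must therefore force the learner to choose harmful scales. To obtain a large error ratio, it must do so while adding very little to the Bayes error. To our knowledge, neither the consistency of MMSVM nor that of RGMNSVM has been determined.

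We work on finite input sets, with a fixed kernel that realizes all scores and with $\lambda^2/m\to0$, where $\lambda$ is the regularization parameter and $m$ is the sample size. We first show that some three-class distribution defeats every Pareto optimal solution of soft-margin MMSVM (Theorem 3). No rule for selecting among these solutions is therefore consistent. We then bound the worst-case ratio of the limiting error to the Bayes error, in the manner of Cover and Hart (1967). Table 1 summarizes these bounds. In the examples behind the growing lower bounds, the Bayes error tends to $0$, while the limiting error is arbitrarily close to $1$.

**Table 1:** Worst-case ratio of the limiting error to the Bayes error, for fixed $p$ and large $c$

| Model | Lower bound | Upper bound |
|---|---|---|
| ATSVM (known) | $1$ | $1$ |
| Exact $\ell_p$-norm, $p\ge2$ | $\Omega(c/\log^2c)$ | $4(c-1)$ |
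| Exact $\ell_p$-norm, $1\le p<2$ | $\Omega(c^{2/p}/\log^{1+2/p}c)$ | $4(c-1)^{2/p}$ |
| RGMNSVM, $p>1$ | $c^{\Omega(1)}$ | $c^{O(1)}$ |
| RGMNSVM, $p=2$ | $c^{\Omega(1)}$ | $1+\sqrt{c+2}$ |

The paper proceeds as follows. Section 2 describes the models and their large-sample limits. Section 3 deals with Pareto optimal solutions, Section 4 with the exact scalarization, and Section 5 with RGMNSVM. Section 6 lists what remains open.

## 2 Soft-Margin Multi-objective Multi-class SVM

### 2.1 Multi-class Classification

Let $X$ be a finite input set and $\mathcal Y=\{1,\dots,c\}$. We specify a distribution by masses $P(x,y)\ge0$, which are normalized when probabilities are taken. Every input has positive total mass. A classifier predicts a label with the largest score
$$f_y(x)=\langle w_y,\phi(x)\rangle+w_{y0}.$$
All results hold for any tie-breaking rule. We write $R(f)$ for the error probability, $y^*(x)$ for a most probable label, and $R^*$ for the Bayes error.

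The training set consists of the first $m$ instances of an i.i.d. sequence. Throughout, we assume the following.

- **(A1)** The feature map is fixed, and the vectors $\phi(x)$, $x\in X$, are linearly independent.
- **(A2)** The regularization parameter $\lambda=\lambda_m>0$ satisfies $\lambda_m^2/m\to0$.

Assumption (A1) holds for the RBF kernel on any distinct points, provided that no principal components are dropped. It implies that every score function is realizable. The minimum-norm weight vector depends linearly on the scores. Hence, we may take $\|w_a-w_b\|^2=\Gamma(f_a-f_b)$ for all pairs at once, where $\Gamma$ is a fixed positive semidefinite quadratic form.

### 2.2 Learning Models

Each class pair $k=\{a,b\}$ has a scale $s_k=s_{ab}=s_{ba}>0$. We define
$$t_{ab}(x)=\frac{f_a(x)-f_b(x)}{s_{ab}},\qquad z_{ab}(x)=\max\{0,\,1-t_{ab}(x)\},$$
$$L_{ab}=\sum_{x\in X}\bigl(P(x,a)z_{ab}(x)^2+P(x,b)z_{ba}(x)^2\bigr).$$
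Let $\widehat L_k$ be the same loss for the empirical distribution. After the slack variables are eliminated, the squared reciprocal soft margin of Kusunoki and Tatsumi (2023, Section 2.3), divided by $m$, becomes
$$Q_k=\frac{\lambda^2}{m}\,\Gamma\Bigl(\frac{f_a-f_b}{s_k}\Bigr)+\widehat L_k .$$
Put $r=p/2$. Their models, with decision variables $(f,s)$, are as follows.

- **MMSVM**, their problem (SM), minimizes the vector $(Q_k)_k$ in the Pareto sense.
- **The exact scalarization**, the soft-margin form of their (NpS), minimizes $\sum_kQ_k^r$. We allow $p\ge1$.
- **RGMNSVM**, their problem (17), minimizes $\sum_ks_kQ_k^r$ subject to $s_k\ge1$, where $p>1$.
- **ATSVM** minimizes $\sum_kQ_k$ with all $s_k=1$.

An infimum may not be attained. For the last three models, an *output* $\hat f_m$ therefore means the scores of any solution whose value is within $o(1)$ of the infimum.

### 2.3 Large-Sample Limit

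We define
$$F_p=\sum_kL_k^r\quad(s>0),\qquad J_p=\sum_ks_kL_k^r\quad(s\ge1).$$
Multiplying $P$ by a constant does not change their minimizing sequences.

**Lemma 1** *Almost surely, the outputs of the exact scalarization, RGMNSVM and ATSVM, together with their scales, form minimizing sequences of $F_p$, of $J_p$, and of $J_2$ restricted to $s=1$, respectively.*

*Proof* Let $P$ be normalized. Almost surely, the empirical distribution lies between $(1-\epsilon_m)P$ and $(1+\epsilon_m)P$ for some $\epsilon_m\to0$. Let $\Phi$ be the limiting objective and $\widehat\Phi$ the empirical one. For every fixed feasible $(f,s)$,
$$(1-\epsilon_m)^r\,\Phi(\hat f_m,\hat s_m)\le\widehat\Phi(\hat f_m,\hat s_m)\le\widehat\Phi(f,s)+o(1).$$
By (A2), the right-hand side tends to $\Phi(f,s)$. □

For fixed $s\ge1$, the gradient of $J_2$ in $f$ is Lipschitz, uniformly in $s$. It tends to zero along a minimizing sequence, since otherwise a gradient step would go below the infimum. Thus, for ATSVM and for RGMNSVM with $p=2$,
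$$P(x,a)\sum_bz_{ab}(x)=\sum_bP(x,b)z_{ba}(x)+o(1).\tag{1}$$
The term $b=a$, with $z_{aa}=1$, may be included on both sides or omitted. We recall the following known fact for comparison.

**Proposition 2** (Zhang (2004); Wang and Scott (2023)) *The error of ATSVM converges to $R^*$ almost surely.*

*Proof* Including $b=a$ in (1), we have
$$P(x,a)=\frac{\sum_bP(x,b)z_{ba}(x)}{\sum_bz_{ab}(x)}+o(1).$$
All scales equal $1$. Hence, a label with the largest score has the largest numerator and the smallest denominator. Its mass is eventually the largest. □

We also use the following elementary facts. For $u,v>0$, the function $\psi(t)=u\max\{0,1-t\}^2+v\max\{0,1+t\}^2$ has its minimum $4uv/(u+v)$ at $\tau=(u-v)/(u+v)$. The slopes of $\psi'$ lie between $2\min\{u,v\}$ and $2(u+v)$. In particular,
$$\psi(t)-\psi(\tau)\ge\min\{u,v\}(t-\tau)^2.\tag{2}$$

Finally, we make two conventions for the constructions.

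*Absent classes.* When we specify scores at an input, classes of zero mass receive a score so low that every term $P(x,a)z_{ab}(x)$ involving them vanishes.

*Padding.* We may add a class that has an arbitrarily small mass at one new input and no mass elsewhere. This does not change the infimum of $F_p$ or $J_p$, and a minimizing sequence restricts to a minimizing sequence of the old problem. Our lower bounds show that a wrong class strictly outscores $y^*(x)$, so they survive this operation.

## 3 Pareto Optimal Solutions

**Theorem 3** *There are a distribution with three classes and five inputs, and a constant $\delta>0$, with the following property under (A1) and (A2). Almost surely, for all large $m$, every Pareto optimal solution $f$ of soft-margin MMSVM satisfies $R(f)\ge R^*+\delta$.*

*Proof* We index the pairs $(1,2),(2,3),(3,1)$ by $k=1,2,3$, and put $g_k=(f_k-f_{k+1})/s_k\in\mathbf R^X$, with indices modulo $3$. Then $Q_k$ is a convex function of $g_k$ alone. A triple $(g_1,g_2,g_3)$ is feasible exactly when $\sum_ks_kg_k=0$ for some $s>0$. We normalize $\sum_ks_k=70$.

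Let $\epsilon=10^{-4}$, and let $\beta\in(0,1]$ be a small constant chosen below. The masses are as follows.

| Input | Masses of classes $1,2,3$ |
|---|---|
| $u$ | $(4,2,1)$ |
| $u'$ | $(3,1,2)$ |
| $x_1$ | $\beta\,(2-\epsilon,\ 2+\epsilon,\ 1)$ |
| $x_2$ | $\beta\,(1,\ 2+\epsilon,\ 2-\epsilon)$ |
| $x_3$ | $\beta\,(2-\epsilon,\ 1,\ 2+\epsilon)$ |

Let $\tau_k$ be the minimizer of $L_k$ as a function of $g_k$. At $u$ and $u'$, the vector $(\tau_1,\tau_2,\tau_3)$ equals $(\frac13,\frac13,-\frac35)$ and $(\frac12,-\frac13,-\frac15)$, respectively. These two vectors are independent, and both are orthogonal to $s^0=(24,21,25)$. At $x_1,x_2,x_3$, the values of $\sum_js^0_j\tau_j$ are within $0.01$ of $-\frac43,\frac13,1$. The number $\tau_k(x_k)=\pm\epsilon/2$ has the same sign as the value at $x_k$.

Let $\omega=1$ at $u,u'$ and $\omega=\beta$ at the other inputs, and put $\|g\|_\omega^2=\sum_x\omega(x)g(x)^2$. We multiply each $Q_k$ by the total mass. Its minimizer $\hat\tau_k$ tends to $\tau_k$. Write $d_k=g_k-\hat\tau_k$. The slopes of the derivative of $L_k$ at $x$ lie in $[2\omega(x),12\omega(x)]$. Hence, for large $m$,
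$$\tfrac12\|d_k\|_\omega^2\le Q_k(g_k)-Q_k(\hat\tau_k)\le\tfrac{13}2\|d_k\|_\omega^2 .\tag{3}$$
Moreover, for bounded $d_k$,
$$\nabla Q_k(g_k)(x)=a_k(x)d_k(x)+o(1),\qquad \omega(x)\le a_k(x)\le13\omega(x).\tag{4}$$

Now take a Pareto optimal triple. We first locate its scales. Put $D=\sum_js_j^0\hat\tau_j$, so that $\|D\|_\omega=O(\sqrt\beta)$ for large $m$. For each $k$, the triple with $g'_k=\hat\tau_k-D/s_k^0$ and $g'_j=\hat\tau_j$ for $j\ne k$ is feasible. It minimizes both objectives other than $Q_k$. Pareto optimality gives $Q_k(g_k)\le Q_k(g_k')$, and (3) gives $\|d_k\|_\omega=O(\sqrt\beta)$. Evaluating
$$\sum_js_jd_j=-\sum_js_j\hat\tau_j\tag{5}$$
at $u$ and $u'$, we obtain $s=s^0+O(\sqrt\beta)$. The implied constants are absolute. We fix $\beta$ so small that, for large $m$, each $\sum_js_j\hat\tau_j(x_k)$ has absolute value at least $1/4$ and the sign of $\tau_k(x_k)$.

Next, the nonzero gradients among the $\nabla Q_j(g_j)$ are positive multiples of one another. Otherwise, there are $i,j$ and a vector $v$ with $\langle\nabla Q_i,v\rangle<0<\langle\nabla Q_j,v\rangle$. Adding a small multiple of $v/s_i$ to $g_i$ and subtracting the same multiple of $v/s_j$ from $g_j$ preserves feasibility and decreases both objectives.

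Let $k$ be the index of the longest gradient. Suppose that $\tau_k(x_k)>0$; the other case is symmetric. By (5), some $j$ has $d_j(x_k)\le-1/280$. By (4) and the proportionality of the gradients,
$$\nabla Q_k(g_k)(x_k)\le\nabla Q_j(g_j)(x_k)\le-\beta/280+o(1).$$
Using (4) again, we have $g_k(x_k)\le\epsilon/2-1/3640+o(1)<0$. Thus, class $k+1$ outscores class $k$, which is the unique most probable label at $x_k$. The excess error is at least $2\epsilon\beta$ divided by the total mass. □

Pareto optimal solutions do exist in this example for large $m$. Minimize $\sum_kQ_k$ over the closed set of triples obtained by allowing $s\ge0$ with $\sum_ks_k=70$. The estimate $s=s^0+O(\sqrt\beta)$ applies to the minimizer and shows that its scales are positive.

## 4 Exact Minimization of Reciprocal-Geometric-Margin Norms

**Theorem 4** *Assume (A1) and (A2). Fix $p\ge1$, put $\alpha=\max\{1,2/p\}$, and let $\hat f_m$ be outputs of the exact scalarization.*

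*(i) For every distribution, $\limsup_mR(\hat f_m)\le4(c-1)^\alpha R^*$ almost surely.*

*(ii) For every $\epsilon>0$, there is $C=C(p,\epsilon)$ such that, for all large $c$, some distribution satisfies*
$$R^*\le\frac{C(\log c)^{1+\alpha}}{c^\alpha},\qquad\liminf_mR(\hat f_m)\ge1-\epsilon\quad\text{almost surely}.$$

By Lemma 1, it suffices to prove both statements for minimizing sequences of $F_p$.

### 4.1 Upper Bound

Let $P$ be normalized. For $y\ne b$, let $e_{yb}$ be the mass of label $y$ on the inputs with $y^*(x)=b$, and put $e_b=\sum_{y\ne b}e_{by}$. Both the $e_b$ and the $e_{yb}$ sum to $R^*$.

Fix a class $b$. In any solution, replace $f_b(x)$ by $M$ where $y^*(x)=b$ and by $-M$ elsewhere, and set every $s_{by}$ to $M$. Pairs not containing $b$ are unaffected, and $L_{by}\to4(e_b+e_{yb})$ as $M\to\infty$. Hence, along a minimizing sequence,
$$\sum_{y\ne b}L_{by}^r\le\sum_{y\ne b}(4e_b+4e_{yb})^r+o(1).$$

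Put $N=c-1$. If $r\ge1$, Hölder's and Minkowski's inequalities give
$$\sum_{y\ne b}L_{by}\le4N^{1-1/r}\Bigl(N^{1/r}e_b+\sum_{y\ne b}e_{yb}\Bigr)+o(1).$$
If $r<1$, the inequalities $\|v\|_1\le\|v\|_r\le N^{1/r-1}\|v\|_1$ give
$$\sum_{y\ne b}L_{by}\le4N^{1/r-1}\Bigl(Ne_b+\sum_{y\ne b}e_{yb}\Bigr)+o(1).$$
Summing over $b$ counts each pair twice. In both cases, we obtain $\sum_kL_k\le4N^\alpha R^*+o(1)$.

If an instance with label $y$ is assigned to $b\ne y$, then $z_{yb}\ge1$. Therefore,
$$R(f)\le\sum_kL_k,\tag{6}$$
which proves (i). □

### 4.2 Inputs That Force Unequal Scales

Let $n$ be large, and let $H=O(\log n)$ be the least integer with $(6/5)^{H-1}\ge n^2$. Take disjoint groups $G_0,\dots,G_H$ of $n$ classes each. A mass or score assigned to a group is assigned to each of its classes. A *cross pair* consists of classes from two different groups.

We define inputs together with a reference solution. Put $\sigma_i=(5/4)^{i-1}$. For $1\le i<H$, the inputs are as follows.

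| Input | Groups | Masses | Reference scores |
|---|---|---|---|
| $u_0$ | all groups | $1$ | $0$ |
| $u_i$ | $G_0,G_i,G_{i+1}$ | $1,3,1$ | $0,\ \sigma_i/2,\ 0$ |
| $u_i'$ | $G_0,G_i,G_{i+1}$ | $1,3,9$ | $0,\ \sigma_i/2,\ \sigma_i$ |

For $i\ge1$, the reference scale is $\sigma_i$ between $G_0$ and $G_i$, and also between $G_i$ and $G_{i+1}$. Reference scales that are never specified equal $1$. At each of these inputs, every pair of classes with positive masses has $t=\tau$. Thus, the reference solution minimizes all pair losses there simultaneously. The total mass of these inputs is $O(nH)$.

Further inputs will be added. For the complete distribution, write $L_k=I_k+E_k$, where $I_k$ is the sum over the inputs of the pointwise minima of the pair loss. The excess $E_k$ is a sum of nonnegative terms, one for each input. Put
$$\Delta_k=(I_k+E_k)^r-I_k^r\ge0.$$
Minimizing $F_p$ is the same as minimizing $\sum_k\Delta_k$.

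**Lemma 5** *Let $\eta=1/40000$. Suppose that $y_i\in G_i$ for $0\le i\le H$, and that $E_{y_iy_j}\le\eta$ for all $i<j$. Then $s_{y_0y_H}\ge n^2s_{y_0y_1}$.*

*Proof* Write $s_{ij}$ for $s_{y_iy_j}$. By (2), every normalized score difference among these classes at $u_i$ and $u_i'$ is within $1/200$ of its reference value. Additivity of score differences at the two inputs gives
$$99s_{0i}\le101s_{i,i+1}+s_{0,i+1},\qquad 99(s_{0i}+s_{i,i+1})\le161s_{0,i+1}.$$
Eliminating $s_{i,i+1}$ yields $16360\,s_{0,i+1}\ge19800\,s_{0i}$. Hence, $s_{0,i+1}\ge\frac65s_{0i}$. □

In both constructions below, every cross pair has $2\le I_k\le20$. There is thus a constant $C_0=C_0(p)\ge1$ such that, for cross pairs, $\min\{E_k,1\}\le C_0\Delta_k$ always holds, and $\Delta_k\le C_0E_k$ holds when $E_k\le1$. If the $y_i\in G_i$ are chosen independently and uniformly, then
$$\mathbb E\sum_{i<j}\min\{E_{y_iy_j},1\}\le\frac{C_0}{n^2}\sum_k\Delta_k.\tag{7}$$

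### 4.3 Lower Bound for $p\ge2$

We may assume $\epsilon<1$. Put $\beta=\epsilon\eta/(13C_0^2)$ and $K=8\eta/(\epsilon\beta)$. For each $a\in G_H$ and $b\in G_1$, add the following input.

| Input | Classes | Masses | Reference scores |
|---|---|---|---|
| $x_{ab}$ | $G_0,\ b,\ a$ | $\beta/n^2,\ \beta,\ K\beta/n$ | $0,\ 1,\ \sigma_H$ |

The reference scale between $G_1$ and $G_H$ is $\sigma_H-1$. At $x_{ab}$, the reference solution has $t_{ab}=t_{aj}=t_{bj}=1$ for $j\in G_0$. It has $E_k\le4\beta$ on the $3n^2$ cross pairs among $G_0,G_1,G_H$, and $E_k=0$ on all other pairs. Hence, a minimizing sequence eventually satisfies $\sum_k\Delta_k\le13C_0\beta n^2$.

Fix such a solution. Choose the $y_i$ at random, and write $j=y_0$, $b=y_1$, $a=y_H$. By (7) and Markov's inequality, the hypothesis of Lemma 5 holds with probability at least $1-\epsilon$. In that event, (2) gives
$$t_{bj}(x_{ab})\le1+n\sqrt{\eta/\beta}<n^2/2$$
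for large $n$.

If $t_{aj}(x_{ab})<1/2$, then the input $x_{ab}$ contributes at least
$$\frac{K\beta}{4n}-\frac{4\beta}{n^2}\ge\frac{K\beta}{8n}$$
to $E_{aj}$. Given $a$ and $j$ with $E_{aj}\le\eta$, this happens for at most $8\eta n/(K\beta)=\epsilon n$ choices of $b$. With probability at least $1-2\epsilon$, we therefore have at $x_{ab}$
$$f_a-f_j\ge s_{aj}/2\ge n^2s_{bj}/2>f_b-f_j.$$

Thus, at least $(1-2\epsilon)n^2$ inputs $x_{ab}$ are not assigned to $b$. The instances $(x_{ab},b)$ have total mass $\beta n^2$, and all other instances have total mass $O(nH)$. It follows that $R^*=O(H/n)$ and $R(f)\ge1-2\epsilon-O(H/n)$.

For a given $c$, we take $n$ of order $c/\log c$ and pad. Rescaling $\epsilon$ proves (ii) for $p\ge2$. □

### 4.4 Lower Bound for $1\le p<2$

Here $r<1$, so it is cheap to concentrate the loss on one pair. We start again from the inputs of Section 4.2, and add two new classes $a,b$ and the following inputs. The constant $\beta>0$ is chosen below.

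| Input | Classes | Masses | Reference scores |
|---|---|---|---|
| $x$ | $G_0,\ b,\ a$ | $1,\ \beta n^{1+1/r},\ n$ | $0,\ 1/2,\ \sigma_H$ |
| $x'$ | $G_0,\ G_H,\ a$ | $1,\ 3,\ n$ | $0,\ \sigma_H/2,\ \sigma_H$ |
| $x_y$ for $y\in G_1$ | $G_0,\ b,\ y$ | $1/n,\ 1,\ n$ | $0,\ 1/2,\ 1$ |

The reference scale between $b$ and $G_0\cup G_1$ is $1/2$. The scales from $a$ to $G_0$, $G_H$ and $b$ are $\sigma_H$, $\sigma_H/2$ and $\sigma_H-1/2$, respectively.

In the reference solution, $L_{ab}=4\beta n^{1+1/r}$. Among the pairs containing exactly one of $a,b$, there are $4n$ with loss at most $12$, and the rest have loss $0$. The pairs between $G_0$ and $G_1$ have excess at most $4/n$, and all remaining pairs have excess $0$. Hence, for large $n$, a minimizing sequence eventually satisfies
$$\sum_k\Delta_k\le2(4\beta)^rn^{1+r}.$$
Since the sum of $I_k^r$ over the pairs containing exactly one of $a,b$ is $O(n)$, the sum of $L_k^r$ over those pairs is at most $3(4\beta)^rn^{1+r}$.

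Fix such a solution. Choose the $y_i$ at random, and write $j=y_0$, $y=y_1$, $y'=y_H$. We make three observations.

- By (7), the hypothesis of Lemma 5 fails with probability $O(n^{r-1})$.
- The expectation of $L_{aj}^r+L_{ay'}^r+L_{bj}^r+L_{by}^r$ is at most $3(4\beta)^rn^r$. We fix $\beta$ so small that all four losses are at most $n/100$ with probability at least $3/4$.
- Given $j$ with $L_{bj}\le n/100$, at most $n/25$ choices of $y$ have $t_{bj}(x_y)<1/2$.

We can therefore fix a choice for which Lemma 5 applies, the four losses are at most $n/100$, and $t_{bj}(x_y)\ge1/2$. The loss bounds imply $t_{aj}\le\sqrt n$ at $x'$ and $t_{bj}\le\sqrt n$ at $x$, because $j$ has mass $1$ at both inputs.

At $x_y$, the bound $L_{by}<n$ forces $f_y>f_b$. Moreover, (2) gives $t_{yj}\le1+\sqrt{n\eta}\le\sqrt n$. Hence,
$$s_{bj}/2\le f_b-f_j<f_y-f_j\le\sqrt n\,s_{yj}.$$

At $x'$, the bound $L_{ay'}<n$ forces $f_a>f_{y'}$, and (2) gives $t_{y'j}\ge1/4$. Hence, $\sqrt n\,s_{aj}\ge s_{y'j}/4$. Combining these inequalities with $s_{y'j}\ge n^2s_{yj}$, we obtain $s_{aj}\ge ns_{bj}/8$.

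At $x$, the bound $L_{aj}\le n/100$ forces $t_{aj}\ge1/2$. For $n>256$, we conclude that
$$f_a-f_j\ge ns_{bj}/16>\sqrt n\,s_{bj}\ge f_b-f_j.$$
Thus, $x$ is not assigned to $b$.

The instance $(x,b)$ has mass $\beta n^{1+1/r}$, and all other instances have total mass $O(n^2)$. Hence, $R(f)\ge1-O(n^{1-1/r})$. Predicting $b$ at $x$ and $y$ at $x_y$ misclassifies a mass of only $O(nH)$, so $R^*=O(H/n^{1/r})$. Taking $n$ of order $c/\log c$ and padding completes the proof of Theorem 4. □

## 5 Approximate Solutions by RGMNSVM

RGMNSVM penalizes large scales, and its solutions need not be Pareto optimal. It therefore requires a separate construction.

**Theorem 6** *Assume (A1) and (A2). Fix $p>1$, and let $\hat f_m$ be outputs of RGMNSVM.*

*(i) There is $\kappa=\kappa(p)>0$ such that, for all large $c$, some distribution satisfies*
$$R^*\le c^{-\kappa},\qquad\liminf_mR(\hat f_m)\ge1-c^{-\kappa}\quad\text{almost surely}.$$

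*(ii) For every distribution, almost surely,*
$$\limsup_mR(\hat f_m)\le(c+2)\binom c2^{|1-2/p|}R^*.$$
*If $p=2$, the factor can be replaced by $1+\sqrt{c+2}$.*

### 5.1 Optimality Condition

For a given solution, we define the *tension* of a pair by
$$\Pi_{ab}=-\sum_x\bigl(P(x,a)z_{ab}(x)t_{ab}(x)+P(x,b)z_{ba}(x)t_{ba}(x)\bigr).$$
The next lemma is a form of the Karush–Kuhn–Tucker conditions that also controls minimizing sequences.

**Lemma 7** *Suppose that a solution $(f^0,s^0)$ with $s^0\ge1$ satisfies the following conditions, where the superscript $0$ denotes its values.*

*(a) For every pair, $L^0_k>0$ and $L^0_k\ge p\Pi^0_k$. Equality holds in the latter when $s_k^0>1$.*

*(b) For all $x$ and $a$,*
$$\sum_{b\ne a}(L^0_{ab})^{r-1}\bigl(P(x,a)z^0_{ab}(x)-P(x,b)z^0_{ba}(x)\bigr)=0.$$

*Then, along every minimizing sequence of $J_p$, we have $z_{ab}(x)\to z^0_{ab}(x)$ whenever $P(x,a)>0$.*

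*Proof* For a pair $k$, let $\sum^{(k)}$ denote summation over all inputs and both orderings $(a,b)$ of $k$. Let $\zeta_k$ be the vector with entries $\sqrt{P(x,a)}\,z_{ab}(x)$, so that $L_k^r=\|\zeta_k\|^p$. Subtracting the tangent at $\zeta_k^0$ from this strictly convex function, we write
$$L_k^r=(L_k^0)^{r-1}\bigl((1-p)L_k^0+p\langle\zeta_k^0,\zeta_k\rangle\bigr)+D_k(\zeta_k).$$
Here $D_k$ is convex and nonnegative, and it vanishes only at $\zeta_k^0$.

We have $s_kz_{ab}\ge s_k-(f_a-f_b)$. Also, $\sum^{(k)}P(x,a)z^0_{ab}=L_k^0-\Pi_k^0$, because $z^0_{ab}+t^0_{ab}=1$ whenever $z^0_{ab}>0$. Therefore,
$$s_kL_k^r\ge(L_k^0)^{r-1}\Bigl(s_k(L_k^0-p\Pi_k^0)-p\sum\nolimits^{(k)}P(x,a)z^0_{ab}\,(f_a-f_b)\Bigr)+D_k(\zeta_k),$$
with equality at $(f^0,s^0)$.

Now sum over $k$. The terms containing $f$ cancel by (b). By (a), the term containing $s_k$ is smallest at $s_k^0$. Thus,
$$J_p(f,s)\ge J_p(f^0,s^0)+\sum_kD_k(\zeta_k).$$
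Along a minimizing sequence, $D_k(\zeta_k)\to0$, and hence $\zeta_k\to\zeta_k^0$. □

We call an input *balanced* if (b) holds there without the weights $(L^0_{ab})^{r-1}$. This says that its masses are stationary for the continuous-time Markov chain with rates $z^0_{ab}(x)$. Balance equations of this kind also appear in the pairwise coupling of Wu et al (2004).

**Example** For $p=2$, three classes and two inputs already give inconsistency. Take $s_{12}=s_{23}=1$ and $s_{13}=5/4$, with the following inputs.

| Input | Masses | Scores |
|---|---|---|
| $x_1$ | $\frac{92682}{55}(597,\ 79,\ 5)$ | $(3/2,\ 3/4,\ 0)$ |
| $x_2$ | $(9729,\ 10251,\ 569)$ | $(1,\ 49/50,\ 0)$ |

Both inputs are balanced. The number $L_k-2\Pi_k$ is the sum of $P(x,a)(1-t_{ab}(x)^2)$ over the terms with $z_{ab}(x)>0$. It is positive for $\{1,2\}$ and $\{2,3\}$. For $\{1,3\}$, it equals
$$-\frac{11}{5}\cdot\frac{92682}{55}+\frac9{25}\cdot10298=0.$$
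By Lemma 7, $z_{21}(x_2)\to51/50$. RGMNSVM thus eventually ranks class $1$ above the most probable class $2$ at $x_2$.

### 5.2 Lower Bound

We construct a distribution together with a solution that satisfies Lemma 7. Classes come in groups of size $n$, and the scale within a group is $1$. All pairs between two given groups will have the same scale, loss and tension. We speak of these as the scale, loss and tension of the group pair. Constants may depend on $p$.

Choose an integer $q\ge1$ and a number $\delta\in(0,1/2]$ such that
$$\delta+(1+\delta)(1+1/q)<p.\tag{8}$$

*An input that supports a doubled scale.* Put $h=4q$. On $\{0,\dots,h\}$, define $t_{ij}=(i-j)/2$, except that $t_{h0}=-t_{0h}=q$. The Markov chain with rates $z_{ij}=\max\{0,1-t_{ij}\}$ is irreducible, since neighboring states communicate. Let $\pi>0$ be its stationary vector, normalized by $\pi_0q(1+q)=1$.

With masses $\pi$, the pair $\{0,h\}$ has tension $1$ and loss $1+1/q$. Let $C_1$ bound the losses of the other pairs, and put $M=\lceil2C_1/\delta\rceil$. Every $t_{ij}$ with $z_{ij}>0$ is at most $1/2$, so $|t_{ij}|\le z_{ij}$. Each tension is therefore at most the corresponding loss in absolute value.

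*The misclassified inputs.* Let $S\ge4$ be a power of two, and put $\beta=\delta/S$. We start with three groups $A,B,T$. The scale of $(A,T)$ is $S$, and those of $(A,B)$ and $(B,T)$ are $1$. For each $a\in A$ and $b\in B$, create the following input.

| Input | Classes | Masses | Scores |
|---|---|---|---|
| $x_{ab}$ | $T,\ b,\ a$ | $\dfrac{4\beta}{nS},\ \ \beta,\ \ \dfrac{4\beta(S+3)}{nS}$ | $0,\ \ \dfrac S2-1,\ \ \dfrac S2$ |

For $j\in T$, we have
$$z_{aj}=\tfrac12,\quad z_{ja}=\tfrac32,\quad z_{jb}=\tfrac S2,\quad z_{ba}=2,\quad z_{bj}=z_{ab}=0.$$
Substitution shows that $x_{ab}$ is balanced. Summed over all these inputs, the losses of $(A,B)$, $(B,T)$ and $(A,T)$ are $4\beta$, $\beta S$ and $\beta(S+12)/S$, respectively. Each is at most $\delta$. As above, so is the absolute value of each tension.

*Recursion.* Suppose that an untreated group pair $(U,V)$ has scale $2\sigma>1$, loss at most $\delta$, and tension $\Pi$ with $|\Pi|\le\delta$. We treat it by adding $M$ inputs.

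Each of these inputs uses $Z_0=U$, $Z_h=V$, and its own $h-1$ new groups $Z_1,\dots,Z_{h-1}$. The group $Z_i$ receives mass $(1-\Pi)\pi_i/M$ and score $i\sigma/2$. Every pair of these groups other than $(U,V)$ is new, and it receives scale $\sigma$. The normalized score differences are then exactly the $t_{ij}$ above, so the input is balanced.

After the treatment, $(U,V)$ has tension $1$, and its loss is less than $p$ by (8). Every new group pair has loss and absolute tension at most $2C_1/M\le\delta$. No other existing group pair is affected.

We begin with $(A,T)$ and continue until every group pair with scale greater than $1$ has been treated. The recursion has depth $\log_2S$. Each treatment creates at most $Mh$ groups and $Mh^2$ group pairs that may need treatment. Hence, the final number $g$ of groups does not depend on $n$ and satisfies $g\le S^D$ for a constant $D$. Group pairs that never occurred together receive scale $1$.

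*Equalizing the losses.* Every group pair now has a loss $L<p$. For each of them, add an input with mass $(p-L)/2$ and score $0$ on both groups. This input is balanced. It raises the loss of that group pair to $p$, and it changes no tension and no loss of another group pair.

We now verify Lemma 7. Every pair between different groups has loss $p$. Its tension is $1$ if its scale exceeds $1$, and at most $\delta$ otherwise. Every pair within a group has scale $1$, positive loss and zero tension. This gives (a).

Pairs within a group contribute zero to (b) at every input, because either their masses and scores are equal or one class is absent. All other pairs have the same weight $p^{r-1}$. Since every input is balanced, (b) follows.

Consequently, $z_{ba}(x_{ab})\to2$ along every minimizing sequence. Eventually, no input $x_{ab}$ is assigned to $b$.

It remains to compare the masses. The instances $(x_{ab},b)$ have total mass $\delta n^2/S$. The other instances at these inputs have at most $4/S+7/n$ times that mass. All remaining inputs have total mass $O(g^2n)$. With $n=g^2S^2$, we obtain
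$$R^*=O(1/S),\qquad\liminf_mR(\hat f_m)\ge1-O(1/S),$$
using $gn\le S^{3D+2}$ classes. For a given large $c$, take the largest power of two $S\le c^{1/(3D+2)}$ and pad. This proves (i) for any positive $\kappa<1/(3D+2)$. □

### 5.3 Upper Bounds

Let $P$ be normalized. Consider the solution with all scales $1$, score $1$ for $y^*(x)$, and score $0$ for the other classes. An instance with label $y^*(x)$ incurs no loss. Any other instance incurs a total loss of $4+(c-2)$. The loss vector $L'$ of this solution thus has $\|L'\|_1=(c+2)R^*$.

Since $s\ge1$, a minimizing sequence satisfies $\|L\|_r\le\|L'\|_r+o(1)$. Comparing $\|\cdot\|_1$ with $\|\cdot\|_r$ in dimension $\binom c2$ and applying (6) gives the first bound in (ii).

Now let $p=2$, so that $\sum_kL_k\le(c+2)R^*+o(1)$. If the prediction at $x$ differs from $a=y^*(x)$, then $z_{ab}(x)\ge1$ for some $b\ne a$. By (1),
$$P(x,a)\le\sum_{b\ne a}P(x,b)z_{ba}(x)+o(1).$$
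Summing over these inputs and applying the Cauchy–Schwarz inequality, we have
$$R(f)-R^*\le\Bigl(R^*\sum_kL_k\Bigr)^{1/2}+o(1)\le\sqrt{c+2}\;R^*+o(1).$$
This completes the proof of Theorem 6. □

## 6 Concluding Remarks

Under (A1) and (A2), learning a separate scale for each class pair through the soft margins destroys the consistency that ATSVM has. The generalization bound of Kusunoki and Tatsumi (2023) therefore cannot be complemented by a guarantee that RGMNSVM comes within a constant factor of the Bayes error, uniformly in the number of classes. Selecting other Pareto optimal solutions does not restore consistency. Nor does improving their approximation ratio by solving the scalarized problem exactly. For $p=2$, doing so raises the worst-case error ratio from $O(\sqrt c)$ to $\Omega(c/\log^2c)$.

Several questions remain. We have determined the exponent of $c$ for the exact scalarization, but not for RGMNSVM, where the $\kappa$ given by our proof is small. The logarithmic gap in Theorem 4 is also open. Finally, our results are asymptotic and worst-case. They do not cover hard margins, truncated kernel principal components, kernels that change with $m$, or $\lambda^2$ of order $m$. In particular, they do not conflict with the finite-sample gains that have been observed on benchmark data.
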